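# A short proof of the comparison theorem for sequential rerandomization

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou et al. (2018) compare rerandomizing a sample group by group with rerandomizing it all at once. Their main theorem says that, as the common expected number of randomizations grows, the ratio of the expected Mahalanobis distances under the two designs tends to the fraction of units in the last group. We give a short proof by generating both designs from the same uniform random variable. The only analytic input is that the probability of a small ball is asymptotically proportional to its volume, and neither expectation has to be evaluated. Under this coupling the ratio of the distances themselves converges uniformly, so the comparison extends to all positive moments and all quantiles.

## 1. Introduction

In a rerandomized experiment, treatment assignments are drawn until one of them balances the covariates well enough. Morgan & Rubin (2012) developed the theory of this design with the Mahalanobis distance as the measure of imbalance, assigning all units together; we call their design complete rerandomization. Zhou et al. (2018) introduced sequential rerandomization, in which the units are assigned one group at a time. For faster ways of drawing sequential assignments, see Zhu & Liu (2021) and Lu et al. (2024). For inference, see Li & Zhao (2026).

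The main result of Zhou et al. (2018), their Theorem 3, compares the two designs at the same expected number $S$ of randomizations. If the last group holds $2n_K$ of the $2N$ units, then as $S\to\infty$ the sequential design multiplies the expected distance by $n_K/N$. Their proof is the only one we know. It expands the non-central chi-squared law as a Poisson mixture and uses L'Hôpital's rule to find the asymptotics of its distribution function and truncated mean (their Lemma 2). It then solves for the acceptance threshold, expands the conditional mean of each distance in the preceding one (their Lemma 3), and averages. The expansions are derived for a fixed non-centrality parameter but applied to a random one that varies with $S$, and the required uniformity is left implicit.

We prove the theorem by comparing the two random distances directly. Both are written as quantiles at a level determined by one uniform variable, and this variable cancels from their ratio in the limit. The series, the truncated means and the gamma-function calculations are not needed. The convergence is uniform, so passing to expectations is immediate.

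Several ingredients come from earlier work. Zhou et al. (2018) identified the conditions (5) below in the remark following their Theorem 3. The induction showing that each successive distance tends to zero is also theirs, and appears in the proof of their Proposition 2. Quantile coupling is classical, and Wang & Li (2023, eq. (11)) use a quantile representation for the best of a fixed number of randomizations. Local approximation of the normal density on a small acceptance region is used for one-stage designs by Lu et al. (2023); see also Schindl & Branson (2024). Our contribution is to couple the two designs and so remove the calculation of their means.

Section 2 fixes the model, Section 3 prepares the comparison, and Section 4 states the theorem. Section 5 records two by-products. Section 3 and Appendices A·1 and A·2 contain the entire proof of the theorem.

## 2. The sequential design

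Fix $p\ge1$ and $K\ge 1$. There are $2N$ units with $p$ covariates each, arriving in groups of fixed sizes $2n_1,\dots,2n_K$. Write $n_{1:k}=n_1+\dots+n_k$, so that $n_{1:0}=0$ and $n_{1:K}=N$. All probabilities are conditional on the covariate matrix $X$.

At stage $k$ the earlier assignments are kept, and a random half of group $k$ is proposed for treatment. Let $M_k^*$ be the resulting Mahalanobis distance between the treatment and control means of the first $k$ groups. Proposals are repeated until $M_k^*<a_k$, and $M_k$ denotes the accepted value.

The theorem of Zhou et al. (2018) takes as its hypothesis that, given $M_{k-1}$, the proposal $M_k^*$ is distributed as
$$
\frac{n_k}{n_{1:k}}\,\chi_p^2(\lambda_k),\qquad \lambda_k=\frac{n_{1:(k-1)}}{n_k}\,M_{k-1},\qquad M_0=0. \tag{1}
$$
Here $\chi^2_p(\lambda)$ is the law of $\|Z-\mu\|^2$, where $Z$ is standard normal in $\mathbb R^p$ and $\|\mu\|^2=\lambda$. This model arises from a normal approximation to the differences in covariate means. Our results, like their theorem, are statements about the model.

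The threshold $a_k$ is chosen so that $\mathrm{pr}(M_k^*<a_k\mid M_{k-1})=1/s_k$. The non-random numbers $s_k\ge1$ are thus the expected numbers of proposals, and $S=s_1+\dots+s_K$ is their total.

Complete rerandomization is the same design with a single group. Its proposal $M^*$ has the law $\chi_p^2(0)$, its threshold $a$ satisfies $\mathrm{pr}(M^*<a)=1/S$, and its accepted distance is denoted by $M$.

Throughout, $f\sim g$ means that $f/g\to1$.

## 3. Properties of the accepted distances

### 3·1. Quantile representation

For $\lambda\ge0$ and $0<u<1$, let $Q(\lambda,u)>0$ be the $u$-quantile of $\chi_p^2(\lambda)$. If $Y$ has this law, with distribution function $F$, then $F(Y)$ is uniform on $(0,1)$. Conditionally on the acceptance event $F(Y)<1/s$, it is uniform on $(0,1/s)$. The accepted value is therefore distributed as $Q(\lambda,U/s)$, with $U$ uniform on $(0,1)$.

Let $U_1,\dots,U_K$ be independent and uniform on $(0,1)$. Without changing the law of any $M_k$ or of $M$, we may define
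$$
M_k=\frac{n_k}{n_{1:k}}\,Q(\lambda_k,U_k/s_k)\quad(k=1,\dots,K),\qquad\quad M=Q(0,U_K/S), \tag{3}
$$
recursively, with $\lambda_k$ as in (1). The same variable $U_K$ drives complete rerandomization and the last stage of the sequential design.

The comparison needs only one fact about $Q$.

**Lemma 1.** *There is a constant $c>0$, depending only on $p$, such that $Q(\lambda,u)\sim c\,u^{2/p}$ as $(\lambda,u)\to(0,0)$ jointly.*

*Proof.* See Appendix A·1.

### 3·2. Allocation of the rerandomizations

Proposition 2 of Zhou et al. (2018) divides $S$ among the groups by the rule
$$
s_{k-1}\approx\left(\frac{C_p\,n_{k-1}}{p\,n_k}\,s_k\right)^{\theta}\quad(k=2,\dots,K),\qquad \theta=\frac{p}{p+2}, \tag{4}
$$
where $C_p>0$ depends only on $p$. We require only that the ratio of the two sides stay bounded away from zero and infinity. This covers equality, asymptotic equivalence and rounding to integers.

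As those authors observe, the rule implies that
$$
\min_k s_k\to\infty,\qquad s_K/S\to1\qquad(S\to\infty). \tag{5}
$$
Indeed, iterating (4) shows that $s_k$ lies between two positive constant multiples of $s_K^{\theta^{K-k}}$. The $s_k$ sum to $S$, so $s_K\to\infty$. Since $0<\theta<1$, each $s_k$ with $k<K$ then tends to infinity and is $o(s_K)$.

## 4. Comparing sequential and complete rerandomization

The first assertion below contains Theorem 3 of Zhou et al. (2018). The second is the stronger statement that we prove.

**Theorem 1.** *Assume the model of Section 2, and let the allocation satisfy (4) or, more generally, (5). Then, as $S\to\infty$,*
$$
E(M_K\mid X)\sim\frac{n_K}{N}\,E(M\mid X). \tag{6}
$$
*Moreover, under the coupling (3) there are non-random numbers $\varepsilon_S\to0$ such that, for all large $S$ and all values of $U_1,\dots,U_K$,*
$$
\left|M_K-\frac{n_K}{N}\,M\right|\le\varepsilon_S\,M. \tag{7}
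$$

*Proof.* See Appendix A·2.

Inequality (7) places $M_K$ between $(n_K/N-\varepsilon_S)M$ and $(n_K/N+\varepsilon_S)M$. Positive moments and quantiles respect such bounds, which gives the following.

**Corollary 1.** *In the setting of Theorem 1, $E(M_K^t\mid X)\sim(n_K/N)^tE(M^t\mid X)$ for every $t>0$. The ratio of the $u$-quantiles of $M_K$ and $M$ tends to $n_K/N$, uniformly in $0<u<1$. For groups of equal size, this factor is $1/K$.*

*Remark 1.* The result has a geometric reading. Each stage waits for a normal vector to land in a ball of prescribed probability. Imbalance inherited from earlier groups moves the centre of the ball. The normal density is nearly constant near the origin, so a small displacement changes the radius by a factor close to one, even if the displacement is much larger than the radius. The last stage and the complete design therefore use balls of almost the same size, and only the scale factor $n_K/N$ in (1) separates them.

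## 5. Discussion

### 5·1. Generalization to other allocations

The condition $s_K/S\to1$ enters only in the last limit of the proof. Whenever $\min_k s_k\to\infty$, the uniform relation (A2) gives
$$
\frac{E(M_K\mid X)}{E(M\mid X)}\sim\frac{n_K}{N}\left(\frac{S}{s_K}\right)^{2/p},
$$
in agreement with the leading term in Lemma 3 of Zhou et al. (2018). For example, if both the units and the randomizations are divided equally among $K\ge2$ groups, the limit is $K^{2/p-1}$. This is less than one exactly when $p\ge3$.

### 5·2. The optimal allocation

Rule (4) was proposed as an approximation to the allocation that minimizes $E(M_K\mid X)$. The coupling shows that no allocation can improve on the factor $n_K/N$, even for finite $S$.

**Proposition 1.** *In the model of Section 2, every allocation with total $S$ satisfies*
$$
E(M_K\mid X)\ge\frac{n_K}{N}\,E(M\mid X).
$$

*Proof.* See Appendix A·3.

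The minimum of $E(M_K\mid X)$ lies between this bound and the value under any allocation satisfying (5). Hence (6) also holds when the allocation is an exact minimizer, and every allocation satisfying (5) is optimal to first order. The exponent and constants in (4) concern lower-order terms, which we do not study here.

## Appendix A: Proofs

### A·1. Proof for Lemma 1

Let $\phi$ be the density of $Z$, and take $\mu$ with $\|\mu\|^2=\lambda$. By definition, $r=Q(\lambda,u)^{1/2}$ is the radius of the ball $B$ centred at $\mu$ with $\mathrm{pr}(Z\in B)=u$.

Put $r_0=Q(0,u)^{1/2}$, which tends to zero with $u$ because $\phi>0$. The ball of radius $\|\mu\|+r_0$ about $\mu$ contains the ball of radius $r_0$ about the origin, so $r\le\|\mu\|+r_0$. Thus the centre and the radius of $B$ both tend to zero as $(\lambda,u)\to(0,0)$. By continuity of $\phi$,
$$
u=\int_B\phi(z)\,dz\sim\phi(0)\,v\,r^p,
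$$
where $v$ is the volume of the unit ball. Hence $r^2\sim c\,u^{2/p}$ with $c=\{\phi(0)v\}^{-2/p}$. ∎

### A·2. Proof for Theorem 1

By Section 3·2 we may assume (5). Use the coupling (3). Every limit below is taken as $S\to\infty$ and is uniform over $(U_1,\dots,U_K)\in(0,1)^K$.

Suppose that $M_{k-1}\to0$, as is the case for $k=1$. Then $\lambda_k\to0$ and $U_k/s_k\le1/s_k\to0$, so Lemma 1 gives
$$
M_k\sim\frac{n_k}{n_{1:k}}\,c\,(U_k/s_k)^{2/p}. \tag{A1}
$$
In particular $M_k\to0$, so by induction (A1) holds for every $k\le K$. Lemma 1 also gives $M\sim c\,(U_K/S)^{2/p}$. On dividing, $c$ and $U_K$ cancel:
$$
\frac{M_K}{M}\sim\frac{n_K}{N}\left(\frac{S}{s_K}\right)^{2/p}. \tag{A2}
$$
The right-hand side tends to $n_K/N$, which proves (7). Since $0<M<a<\infty$ for $S>1$, we may take expectations in (7) and divide by $E(M\mid X)$ to obtain (6). ∎

### A·3. Proof for Proposition 1

We first check that $Q(\lambda,u)\ge Q(0,u)$, a special case of the inequality of Anderson (1955). Take $\mu=(\lambda^{1/2},0,\dots,0)^\top$. Among intervals of a given length, the one centred at zero has the largest standard normal probability. Conditioning on the last $p-1$ coordinates of $Z$ therefore gives $\mathrm{pr}(\|Z-\mu\|\le r)\le\mathrm{pr}(\|Z\|\le r)$ for every $r$, as required.

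Since $s_K\le S$, the coupling (3) now gives
$$
M_K\ge\frac{n_K}{N}\,Q(0,U_K/s_K)\ge\frac{n_K}{N}\,Q(0,U_K/S)=\frac{n_K}{N}\,M.
$$
Taking expectations completes the proof. ∎
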